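# On the measurements needed to learn Pauli commuting local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu proposed learning a Pauli commuting local Hamiltonian by applying a linear-depth Clifford circuit to copies of its Gibbs state, and asked whether a shallow circuit would do. We answer this question for well-conditioned Hamiltonians of arbitrary degree, and find that entangling measurements can be necessary for purely computational reasons. Polynomially many single-qubit measurements determine the coefficients, and a constant-depth Clifford circuit with ancillas gives a polynomial-time learner. Yet, unless NP = RP, no polynomial-time learner uses only single-qubit measurements, even adaptive ones. This holds at constant locality, temperature and accuracy as soon as the degree is $\omega(\log n)$, whereas degree $O(\log n)$ is easy. For unrestricted degree, the randomized exponential time hypothesis gives the lower bound $2^{n^{\Omega(1)}}$. We also show that linear depth is nearly optimal for nearest-neighbor circuits without ancillas.

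## 1 Introduction

A sample from a graphical model shows every variable at once. A copy of a quantum Gibbs state shows only what one chooses to measure. The cheapest choice is to measure qubit by qubit, and for local Hamiltonians this already yields sufficient statistics. We ask whether it also permits an efficient algorithm.

**Sufficient statistics: a classical example.** The first and second moments of a Boltzmann machine determine its coefficients, but computing the coefficients from these moments is intractable in general [BGS14, Mon15]. Efficient learners [VMLC16, KM17] avoid this obstacle by regressing each spin on all its neighbors within the same sample. A classical learner is never forced to give up this joint information. A quantum learner without entangling gates may be.

**Learning local Hamiltonians: previous results.** Local expectation values suffice for sample-efficient learning on lattices [AAKS20]. At bounded degree, polynomial-time algorithms are known for commuting Hamiltonians (see [AA23, Section 3.4.2]), at high temperature [HKT21], and at every constant temperature [BLMT23]. All of them can be run with single-qubit measurements. More recent algorithms use entangling measurements to reach nearly optimal sample complexity [CAN25, Ber26], and [CAN25] asks how much entanglement this requires. These improvements are polynomial.

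For commuting Pauli terms, Liu [Liu20] diagonalizes the Hamiltonian by a nearest-neighbor Clifford circuit of linear depth and then calls a classical learner. Open Problem 4.1 of that note asks whether shallow depth suffices.

Superpolynomial separations between measurement models are known for other tasks. They concern sample complexity [CCHL21], or measurements fixed before the labels are seen [GMD23]. Closest to our work, [CGHQ25] gives low-degree evidence of hardness for Gibbs states of non-local Hamiltonians, and for a planted problem whose complexity depends on the locality of the measurements. We know of no earlier superpolynomial separation between single-qubit and entangling measurements for learning a local Hamiltonian from its Gibbs state.

### 1.1 Main result: entangling measurements are computationally necessary

**Definition 1.1 (Pauli CLH).** *A $k$-local Pauli commuting local Hamiltonian on $n$ qubits is $H=\sum_{i=1}^m a_iP_i$, where $a\in[-1,1]^m$ and the $P_i$ are distinct, commuting, non-identity Pauli strings of weight at most $k$. Its degree is the largest number of terms acting on one qubit. Its Gibbs state is $\rho_H=e^{-H}/\mathrm{Tr}\,e^{-H}$.*

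*For a single-qubit Pauli $A$ and $V=\sum_iv_iP_i$, let $V_A$ be the sum of the terms of $V$ that anticommute with $A$. We call $H$ $\gamma$-conditioned if*
$$\sum_A\mathrm{Tr}\big(\rho_H\,\mathrm{sech}^2(H_A)\,V_A^2\big)\ge\gamma\|v\|_2^2\qquad\text{for all }v\in\mathbb R^m.\tag{1}$$

The left side is the Fisher information of the pseudolikelihood [Bes75], so (1) is a standard kind of non-degeneracy assumption [RWL10]. For fixed $k$, every Hamiltonian of degree $O(\log n)$ is $1/\mathrm{poly}(n)$-conditioned (Lemma 3.6).

A *learner* receives $P_1,\dots,P_m$ and copies of $\rho_H$. With probability at least $2/3$, it must output every coefficient within error $\epsilon$. A *single-qubit learner* is a randomized classical algorithm that repeatedly chooses one qubit of one copy and applies a measurement given by rational $2\times2$ Kraus operators. Its choices may depend on all earlier outcomes, and it may return to a qubit.

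We first record what is possible.

**Proposition 1.2.** *Fix $k$. A $\gamma$-conditioned $k$-local Pauli CLH of degree $D$ can be learned in each of the following ways.*

1. *In time $\mathrm{poly}(n,1/\gamma,1/\epsilon)$, by applying a Clifford circuit to each copy and measuring in the $Z$ basis. The circuit can have constant depth, using long-range gates and $O(n)$ ancillas. Alternatively, it can be nearest-neighbor on a line, with depth $O(n)$ and no ancillas.*
2. *By a single-qubit learner with $\mathrm{poly}(n,1/\gamma,1/\epsilon)$ copies and unlimited time.*
3. *By a single-qubit learner in time $\mathrm{poly}(n,2^D,1/\gamma,1/\epsilon)$.*

Our main result says that the second learner cannot be made efficient, and that the range $D=O(\log n)$ covered by the third is optimal.

**Theorem 1.3.** *There is a constant $k$ with the following property. Fix $\delta>0$, and consider learning $n^{-\delta}$-conditioned $k$-local Pauli CLHs within error $1/2$.*

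- *For every $D(n)=\omega(\log n)$, no polynomial-time single-qubit learner handles degree $D(n)$, unless $\mathsf{NP}=\mathsf{RP}$.*
- *For unrestricted degree, every single-qubit learner needs time $2^{n^{\Omega(1)}}$, unless the randomized exponential time hypothesis fails.*

*Both statements hold even if all qubits but one have degree $O(\log n)$ and all coefficients but one are given. If the learner may process its outcomes on a quantum computer, the first holds unless $\mathsf{NP}\subseteq\mathsf{BQP}$.*

The same instances give a depth lower bound in the circuit model of [Liu20].

**Corollary 1.4.** *In the setting of the first statement, suppose that a polynomial-time learner applies to each copy a nearest-neighbor circuit on a line, of depth at most $n^{1-\delta}$ and without ancillas, and then measures in the $Z$ basis. Then $\mathsf{NP}\subseteq\mathsf{BQP}$. If the circuits are Clifford, then $\mathsf{NP}=\mathsf{RP}$.*

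For well-conditioned Hamiltonians with given terms, the answer to Liu's question is therefore yes with long-range gates and ancillas, and no for ancilla-free nearest-neighbor circuits.

**Paper organization.** Section 2 outlines the reduction. Section 3 constructs its three components (Sections 3.1–3.3), proves Theorem 1.3 and Corollary 1.4 (Sections 3.4 and 3.5), and proves Proposition 1.2 (Section 3.6). Section 4 discusses limitations.

## 2 Main reduction

### 2.1 Reduction overview

Take the example $a_1XX+a_2YY+a_3ZZ$ from [Liu20]. A Bell measurement reads all three terms, while a product of Pauli measurements reads at most one. The unread terms act as hidden variables. We amplify this effect until a single-qubit learner sees only a small random fraction of the variables of a classical model.

One qubit, the *hub*, carries an unknown field and is coupled to $d$ hidden spins. A learner who sees all these spins can subtract their influence and find the field. A learner who sees only some of them cannot tell a change of the field from a suitable change in the distribution of the spins.

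We let that distribution depend on whether a formula is satisfiable, and choose the field to compensate. The outcomes of single-qubit measurements can then be generated without deciding the formula, while the field reveals the answer. Using locally simulatable witnesses to prove hardness is an idea of Broadbent and Grilo [BG20]. Here the simulation must cover measurements of all $n$ qubits, at constant temperature.

### 2.2 Our main reduction

Given a 3-CNF formula $\varphi$, we proceed as follows.

(1) **Guessing a witness.** Build a randomized circuit that, conditioned on accepting, outputs spins from a distribution $\nu_+$ if $\varphi$ is satisfiable and from $\nu_-$ otherwise, up to a tiny error.

(2) **Protecting the circuit.** Compile it so that it tolerates random faults and random leaks.

(3) **Mapping into a Pauli CLH.** Store each gate's bit in a constant-size cell of qubits. Add terms that favor correct gates and acceptance, and couple the output spins to the hub.

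(4) **Simulating the measurements.** Answer the learner's measurements as if $\varphi$ were unsatisfiable.

(5) **Reading the answer.** Decide $\varphi$ from the sign of the learner's estimate of the hub's field.

## 3 Proof techniques

We identify bits with signs when convenient. We suppress the arbitrarily small errors incurred in sampling rational probabilities.

### 3.1 Hiding a bit in a cell

The strings $XXX,XYY,YXY,YYX$ of Mermin [Mer90] commute, and their product is $-I$. Hence
$$F_0=\tfrac12(XXX+XYY+YXY+YYX)$$
is traceless with eigenvalues $\pm1$. In a product state with Bloch vectors $(x_i,y_i,z_i)$, its expectation satisfies
$$\tfrac12\big|x_1(x_2x_3+y_2y_3)+y_1(x_2y_3+y_2x_3)\big|\le\tfrac12(|x_1|+|y_1|)\le2^{-1/2}.$$

Fix an even constant $r$, and set $F=F_0^{\otimes r}$ and $p=2^{-r/2}$. A *cell* consists of $3r$ qubits, and its bit is the eigenvalue of $F$. Every tensor product $E$ of positive semidefinite single-qubit operators satisfies
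$$|\mathrm{Tr}(FE)|\le p\,\mathrm{Tr}E.\tag{2}$$

Divide $n$ qubits into cells and *bare* qubits, and consider a state
$$\rho=\sum_{x,z}\pi(x,z)\bigotimes_g\frac{I+x_gF_g}{8^r}\otimes|z\rangle\langle z|,\tag{3}$$
where $g$ ranges over cells, $z$ lists the $Z$-eigenvalues of the bare qubits, and $\pi$ is a distribution. A *view* is obtained by drawing $(x,z)\sim\pi$, revealing $z$, and revealing each $x_g$ independently with probability $p$.

The next lemma combines quantum data hiding [TDL01] with the reduction from noisy leakage to erasures in [DDF14].

**Lemma 3.1 (Measurements from views).** *A single-qubit learner running in time $T$ on copies of (3) can be simulated in time $\mathrm{poly}(n,T)$ from $T$ independent views.*

*Proof.* For a view $v$, let $\hat\rho_v$ be the tensor product of $|z\rangle\langle z|$, of $(I+x_gF_g/p)/8^r$ on the revealed cells, and of $I/8^r$ on the other cells. Then $\rho=\mathbb E_v\hat\rho_v$.

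A sequence of measurement outcomes has probability $\mathrm{Tr}(\rho^{\otimes T}E)$. Here $E=\bigotimes_qK_q^\dagger K_q$, and $K_q$ is the product of the Kraus operators applied to qubit $q$. For fixed views, the quantity $\mathrm{Tr}\big((\hat\rho_{v_1}\otimes\cdots\otimes\hat\rho_{v_T})E\big)$ is nonnegative by (2). It equals $1$ for the empty sequence and is additive over the outcomes of the next measurement.

It therefore defines a distribution on outcome sequences, whose average over the views is the true one. It is a product of traces of constant-size matrices, so the outcomes can be sampled one at a time. □

### 3.2 Circuits that tolerate leaks and faults

In a *circuit*, each gate is a fair coin or a Boolean function of at most two earlier gates, and feeds at most two gates. An *output gate* copies one earlier gate and feeds nothing. Gates are evaluated in a fixed topological order.

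An *adversary on a set $\Gamma$* is a randomized algorithm with memory. At each gate of $\Gamma$, it is shown the inputs and chooses the gate's value. At the end it produces a *record*. We call the gates of $\Gamma$ *corrupted*.

The following compiler uses secret sharing [BGW88, ISW03], majority voting [vN56], and recursive composition as in [AGP06, AIS18]. Tolerance of a constant leakage rate goes back to [Ajt11]. We prove the exact statement that we need.

**Lemma 3.2 (Compiler).** *There is a constant $B$ with the following property. Given a circuit $\mathcal C$ and an integer $L$, one can construct a circuit $\widetilde{\mathcal C}$ of size at most $B^L|\mathcal C|$ with the same output gates. There are a decoding map from assignments of $\widetilde{\mathcal C}$ to assignments of $\mathcal C$, which preserves the outputs, and a map $\Gamma\mapsto\Gamma^*$ from sets of gates of $\widetilde{\mathcal C}$ to sets of gates of $\mathcal C$, such that:*

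(a) *For every adversary $\mathcal A$ on $\Gamma$, there is an adversary $\mathcal A^*$ on $\Gamma^*$ such that (record of $\mathcal A$, decoded assignment) and (record of $\mathcal A^*$, assignment of $\mathcal C$) have the same distribution.*

(b) *Suppose that $\Gamma$ contains each gate independently with probability at most $\alpha\le1/(6B^2)$. Then each non-output gate lies in $\Gamma^*$ with probability at most $2^{-2^L}$, and any $u$ given output gates all lie in $\Gamma^*$ with probability at most $(4B\alpha)^u$.*

*The construction, both maps, and $\mathcal A^*$ take time $\mathrm{poly}(B^L|\mathcal C|)$, apart from one run of $\mathcal A$.*

*Proof.* We describe one level and then iterate it $L$ times.

*Sharing.* Replace each non-output gate $g$ by $16^2$ *rows* and $16$ *columns*, which produce shares $g_1,\dots,g_{16}$. If $g=\psi(x,y)$, expand the multilinear polynomial $\psi$ over $\mathbb F_2$ as
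$$\psi\Big(\bigoplus_ix_i,\bigoplus_jy_j\Big)=\bigoplus_{i,j}\psi_{ij}(x_i,y_j),$$
omitting absent arguments. Row $(i,j)$ computes $\psi_{ij}(x_i,y_j)$, or tosses a coin if $g$ is a coin. Using $15$ fresh coins, it splits this bit into $16$ bits that are uniform subject to having it as their XOR. Column $l$ computes $g_l$ as the XOR of the $l$-th bits of all rows, and distributes it through copy gates. Each output gate is replaced by the XOR of its input's shares, followed by an output gate.

*Replication.* Replace each non-output gate of the shared circuit by a *module* with $31$ lines. The module applies the gate line by line; a coin is tossed once and copied to all lines. Six rounds of voting follow. In a round, each line is copied through its own tree to $31$ disjoint majority circuits, whose results are the new lines. An output gate reads the first line of its input module.

The *value* of a module is the majority of its final lines. We decode a non-output gate as the XOR of the values of its shares. The gates descending from $g$ form its *block*, and $B$ bounds the size of a block. Evaluation proceeds block by block, with rows before columns.

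Call a module *light* if it has at most five corrupted gates. We use three facts.

- In an uncorrupted module, all final lines agree. If it replaces a coin, its value is a fresh uniform bit.
- In a light module, at most five final lines differ from the value. Indeed, some round is uncorrupted and leaves all lines equal. After it, each majority circuit receives at most five dissenting votes.
- If a non-coin module and its input modules are light, its value is the correct function of theirs. Indeed, each majority circuit receives at most $15$ wrong votes in the first round, and at most five afterwards.

Call a non-output gate of $\mathcal C$ *heavy* if its block has more than five corrupted gates. Put $g$ in $\Gamma^*$ if $g$ or one of its inputs is heavy, or if $g$ is an output gate whose block meets $\Gamma$. Call a row or column *touched* if it meets $\Gamma$.

By the three facts, the module values in the block of any $g\notin\Gamma^*$ follow the shared circuit, except that $\mathcal A$ may influence the coins of touched rows. In particular, if such a $g$ is not a coin, it decodes to the correct function of its decoded inputs.

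*Proof of (a).* For a non-output gate $g\notin\Gamma^*$, call a column *exposed* if it is touched, or is read by a touched row of a gate outside $\Gamma^*$. At most $5+2\cdot5=15$ of the $16$ columns are exposed.

The adversary $\mathcal A^*$ generates part of a run of $\widetilde{\mathcal C}$, running $\mathcal A$ as it goes. It maintains the following invariant. Conditioned on what it has generated and on all decoded values so far, the missing shares are independent across gates and uniform subject to the correct XOR.

Suppose that $g\in\Gamma^*$. Then $\mathcal A^*$ is shown the inputs of $g$, and completes their shares according to the invariant. Missing shares belong to untouched columns, so this determines all lines entering the block. It simulates the whole block and assigns the decoded value to $g$.

Suppose that $g\notin\Gamma^*$ is not an output. Then $\mathcal A^*$ simulates the touched rows, whose inputs come from exposed columns or fully simulated blocks. For every untouched row, it draws independent uniform bits for the exposed columns. It then simulates those columns. This has the correct distribution, since any $15$ bits of an untouched row are uniform whatever its inputs are.

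At least one row is untouched. Its remaining bits make the unexposed shares uniform subject to their XOR, independently of all earlier shares. If $g$ is a coin, this row also makes the decoded value a fresh uniform bit. The invariant is thus preserved.

An output gate outside $\Gamma^*$ requires no action. This proves (a) for one level. Since $\mathcal A^*$ is again an adversary, the argument iterates, with additive overhead in time.

*Proof of (b).* Say that a random set has rates $(\alpha,\beta)$ if it contains any given $u$ non-output and $u'$ output gates with probability at most $\alpha^u\beta^{u'}$.

Each gate of $\Gamma^*$ has a reason for being there. It is either one of at most three possible heavy gates or, for an output, a corrupted gate in its own block. A heavy gate requires six corrupted gates, which contributes a factor $(B\alpha)^6$, and is the reason for at most three gates. Blocks are disjoint. A union bound over the reasons shows that one level changes the rates to
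$$\alpha'=3(B\alpha)^2,\qquad\beta'=\beta+B\alpha+\alpha'.$$
Starting from $\alpha_0=\beta_0=\alpha$, we get $3B^2\alpha_i\le2^{-2^i}$ and $\alpha_{i+1}\le\alpha_i/2$. Hence $\beta_L\le(2B+2)\alpha\le4B\alpha$. □

### 3.3 Two hubs that look alike

We construct the two spin distributions by moment matching, a standard method for statistical lower bounds (see, e.g., [WY16]).

Let $d$ be even, and put $j(s)=\frac12\sum_is_i$ for $s\in\{\pm1\}^d$. Fix integers $0<t_1<\dots<t_R\le d/2$. Let
$$\ell_i=\prod_{l\ne i}\frac{t_l}{t_l-t_i},\qquad\Lambda=\sum_i|\ell_i|\ge1.$$
The $\ell_i$ are the Lagrange weights for extrapolating from the nodes $t_i$ to $0$. Define $w:\mathbb Z\to[0,\infty)$ by
$$w(0)=1,\qquad w(t_i)=\tfrac34\max(-\ell_i,0),\qquad w(-t_i)=3\max(\ell_i,0),$$
and $w=0$ elsewhere. For $\sigma=\pm1$ and a hub bit $c=\pm1$, define distributions
$$\nu_\sigma(s)\propto w(\sigma j(s))\,2^{-|j(s)|},\qquad\mu_\sigma(c,s)\propto\nu_\sigma(s)\,2^{c(\sigma+j(s))}.$$

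**Lemma 3.3 (Hub lemma).** *We have $\mu_\sigma(j(s)=0)\ge1/(4\Lambda)$. For every $S\subseteq[d]$ with $|S|\le d/2$, the marginals of $\mu_+$ and $\mu_-$ on $(c,s_S)$ have total variation distance at most*
$$\Delta:=3\Lambda4^{-t_1}+d\,\frac{t_1\cdots t_R}{R!}\Big(\frac{3R}d\Big)^{R/2}.$$

*Proof.* Expectations below are over uniform $s$. The most likely value of $j(s)$ is $0$, and its probability is $q\ge1/(d+1)$. The normalization
$$\mathcal Z=\mathbb E\sum_cw(\sigma j(s))\,2^{c\sigma+cj(s)-|j(s)|}$$
is independent of $\sigma$, by the symmetry $(c,s)\mapsto(-c,-s)$. The value $j=0$ contributes $\frac52q$, and $\mathcal Z\le\frac52q(1+3\Lambda)$. This proves the first claim.

For a real function $\chi(s_S)$ with $|\chi|\le1$, put $G(j)=\mathbb E[\chi(s_S)\mathbf 1\{j(s)=j\}]$. Then $|G(j)|\le q$ on the integers, and
$$G(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathbb E\Big[\chi(s_S)\,e^{\mathbf i\xi\sum_{i\in S}s_i/2}\Big]\cos(\xi/2)^{d-|S|}e^{-\mathbf i\xi j}\,d\xi.$$
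This formula extends $G$ to a smooth real function on $\mathbb R$. Since $0\le\cos(\xi/2)\le e^{-\xi^2/8}$ on $[-\pi,\pi]$,
$$|G^{(R)}|\le\max_\xi|\xi|^Re^{-d\xi^2/16}\le(3R/d)^{R/2}.$$
The remainder formula for Lagrange interpolation gives
$$\Big|G(0)-\sum_i\ell_iG(t_i)\Big|\le\frac{t_1\cdots t_R}{R!}\Big(\frac{3R}d\Big)^{R/2}.$$

The expectations of $\chi\cdot\mathbf 1\{c=1\}$ under $\mu_+$ and $\mu_-$ differ by
$$\frac1{\mathcal Z}\sum_j\big(2w(j)-\tfrac12w(-j)\big)\,2^{j-|j|}G(j).$$
By the choice of $w$, the terms with $j\ge0$ sum to $\frac32\big(G(0)-\sum_i\ell_iG(t_i)\big)$. Those with $j<0$ total at most $6\Lambda4^{-t_1}q$ in absolute value. As $\mathcal Z\ge\frac52q$, the difference is at most $\Delta$ in absolute value. The case $c=-1$ is symmetric, so the $\ell_1$ distance is at most $2\Delta$. □

**Lemma 3.4 (Choice of nodes).** *For all large $N$, each of the following can be achieved with $\Lambda\le2N$, $R\le N$ and $d\le N^6$.*

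(a) *For any fixed $C$: $d=O_C(\log N)$ and $\Delta+2^{-d/2}\le N^{-C}$.*

(b) *$\Delta+2^{-d/2}\le2^{-N/2}$.*

*Proof.* For (a), fix an integer $\kappa\ge2$, and take
$$R=\lfloor\log N/\log(9\kappa)\rfloor,\qquad t_i=\kappa R+i,\qquad d=4\cdot16^\kappa R.$$
We have $|\ell_i|\le((\kappa+1)R)^{R-1}/((i-1)!(R-i)!)$. Using $R^R/R!\le e^R$, both $\Lambda$ and $t_1\cdots t_R/R!$ are at most $(2e(\kappa+1))^R\le(9\kappa)^R\le N$. Thus $\Delta+2^{-d/2}\le(d+4)N4^{-\kappa R}$. Since $\kappa/\log(9\kappa)\to\infty$, a large constant $\kappa$ suffices.

For (b), take $R=N$, $t_i=Ni^2$ and $d=12N^5$. Then $|\ell_i|=2(R!)^2/((R-i)!(R+i)!)\le2$ and $t_1\cdots t_R/R!\le N^{2N}$. Hence $\Delta\le6N4^{-N}+d\,2^{-N}$. □

### 3.4 Mapping a formula into a Pauli CLH

Let $\varphi$ have at most $N$ variables and $N$ clauses, with $N$ large. Put $\sigma_\varphi=+1$ if $\varphi$ is satisfiable and $\sigma_\varphi=-1$ otherwise. Fix nodes as in Lemma 3.4, and set $K=N^7$ and $M=N^8$. Choose the constant $r$ so that $p\le1/(128B^2)$.

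**The circuit.** The circuit $\mathcal C$ draws a uniform assignment, and sets $\sigma=+1$ if it satisfies $\varphi$ and $\sigma=-1$ otherwise. It *accepts* if $\sigma=+1$, or if $K$ further coins are all zero. It has two kinds of outputs:

- $M$ *flags*, all $+1$ if it accepts and all $-1$ otherwise;
- $d$ *spins* $s$, drawn from $\nu_\sigma$ up to total variation $2^{-K}$.

Each $\nu_\sigma$ is an explicit mixture of uniform distributions on Hamming slices. Thus $|\mathcal C|\le N^{O(1)}$, with an exponent independent of the choice of nodes.

The circuit accepts with probability at least $2^{-K}$, and at least $2^{-N}$ if $\varphi$ is satisfiable. Conditioned on acceptance, $s$ is therefore within total variation $2^{N+1-K}$ of $\nu_{\sigma_\varphi}$.

Compile $\mathcal C$ by Lemma 3.2, taking the least $L$ with $|\mathcal C|2^{-2^L}\le2^{-M}$. Then $L=O(\log N)$, so $\widetilde{\mathcal C}$ has polynomial size.

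**The Hamiltonian.** Let $h=O(\log N)$ be the least integer with $(4/5)^h\le N^{-10}$. Use a cell for every gate $g$ of $\widetilde{\mathcal C}$, bare qubits $(g,1),\dots,(g,h)$ for every non-coin gate, and a bare hub qubit $0$. Let $\Pi_g$ project onto the subspace where the bit of $g$ is the correct function of the bits of its inputs. Define
$$H_\varphi=-\ln2\,\Bigg[\sum_{g\text{ non-coin}}\sum_{l=1}^hZ_{g,l}\Pi_g+\frac12\sum_{\text{flags }g}F_g+Z_0\Big(\sigma_\varphi+\frac12\sum_{\text{spins }g}F_g\Big)\Bigg].\tag{4}$$

Each $\Pi_g$ is a polynomial in at most three cell observables. The Pauli strings in (4) are therefore tensor products of Mermin's strings and bare $Z$'s. They commute and have weight at most $k:=9r+1$. No string occurs in two summands, so all coefficients lie in $[-1,1]$.

The hub has degree $4^rd+1$, and every other qubit has degree $O(\log N)$. All of $H_\varphi$, except the sign of the coefficient of $Z_0$, is computable from $\varphi$ in polynomial time.

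**The Gibbs state.** Define $\eta$ by $\eta/(1-\eta)=(4/5)^h$. A *noisy run* consists of the following choices.

- Evaluate $\widetilde{\mathcal C}$, flipping each non-coin gate independently with probability $\eta$. Let $\Phi$ be the set of flipped gates.
- Draw each bare bit $(g,l)$ uniformly if $g\in\Phi$, and equal to $+1$ with probability $4/5$ otherwise.
- Draw the hub bit $c$ uniformly.

In $e^{-H_\varphi}$, summing over the bare bits of $g$ gives the factor $(5/2)^h$ if $g$ is correct and $2^h$ otherwise. Hence $\rho_{H_\varphi}$ has the form (3), where $\pi$ is the distribution of a noisy run reweighted by
$$W=2^{-\#\{\text{flags equal to }-1\}}\;2^{c(\sigma_\varphi+j(s'))}.$$
Here $s'$ denotes the spins actually output by the noisy run.

**Lemma 3.5 (Sampling views).** *Given $\varphi$ and an integer $f_0\ge1$, one can sample a view of $\rho_{H_\varphi}$ in time $2^{f_0}\mathrm{poly}(N)$, up to total variation*
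$$O\big(\Delta+2^{-d/2}+(2/N)^{f_0}+2^{-N}\big).$$
*Moreover, $\pi(j(s')=0)=\Omega(1/N)$.*

*Proof.* Draw $\Phi$ and the set of revealed cells without reweighting, and let $\Gamma$ be their union. Given these sets, a noisy run is a run against an adversary $\mathcal A$ on $\Gamma$. This adversary evaluates its gates, applies the flips in $\Phi$, and records the view apart from $c$. By Lemma 3.2(a), we may instead run $\mathcal C$ against $\mathcal A^*$.

Let $\mathcal E$ be the event that $\Gamma^*$ and $\Phi^*$ contain only output gates. Let $S$ be the set of spins in $\Gamma^*$, and let $f$ count the outputs in $\Phi^*$. Applying Lemma 3.2(b) with $\alpha=2p$ and with $\alpha=\eta$ gives
$$\Pr[\neg\mathcal E]\le2^{1-M},\qquad\Pr[|S|>d/2]\le2^d(8Bp)^{d/2}\le2^{-d},$$
$$\Pr[f\ge u]\le\big(4B\eta(M+d)\big)^u\le N^{-u}.$$
In particular, $\mathbb E\,4^f\le2$.

On $\mathcal E$, the circuit $\mathcal C$ honestly computes its intended flags and spins $s$, independently of the two sets. The adversary $\mathcal A^*$ sees only the intended values of the outputs in $\Gamma^*$.

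The same noisy run is also a run against an adversary on $\Phi$. By Lemma 3.2(a), an output outside $\Phi^*$ almost surely equals its decoded input. Changing $\mathcal A^*$ on an event of probability zero, we may assume that it never alters such an output. Each alteration changes $W$ by a factor $2^{\pm1}$. Thus, on $\mathcal E$,
$$W=2^{-M\cdot\mathbf 1\{\text{reject}\}}\;2^{c(\sigma_\varphi+j(s))}\;Y,\qquad2^{-f}\le Y\le2^f,$$
where $Y$ is determined by $c$ and by what $\mathcal A^*$ sees and does.

Divide the weighted measure by
$$\Pr[\text{accept}]\cdot\mathbb E_{c,\;s\sim\nu_{\sigma_\varphi}}2^{c(\sigma_\varphi+j(s))}.$$
The first factor is at least $2^{-K}$, and the second is at least $1$. We make three changes, each altering the measure by at most $2^{-N}$ in $\ell_1$ norm.

1. Discard $\neg\mathcal E$. Since $W\le2^d$, this costs at most $2^{1-M+d+K}$.
2. Discard the rejecting runs. This costs at most $2^{-M+d+K}\,\mathbb E2^f$.
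3. Replace the conditional distribution of $s$ by $\nu_{\sigma_\varphi}$. This costs at most $2^{N+2-K+d}\,\mathbb E2^f$.

The resulting measure draws $(c,s)\sim\mu_{\sigma_\varphi}$, draws the two sets independently, runs $\mathcal A^*$ with all intended flags equal to $+1$, and assigns weight $Y\mathbf 1_{\mathcal E}$. Its total mass is at most $2$. By Lemma 3.3, the event $\{j(s)=0,\ f=0\}$ has mass at least $1/(8\Lambda)$. On this event $s'=s$, which proves the last claim.

Now also discard the events $f>f_0$ and $|S|>d/2$. The first costs at most $\sum_{u>f_0}(2/N)^u\le(2/N)^{f_0}$. The second costs at most $2\cdot2^{-d/2}$, by Cauchy–Schwarz. Let $\lambda_\sigma$ be the resulting measure on views when $(c,s)$ is drawn from $\mu_\sigma$. The contribution of $f=0$ shows that its mass is at least $1/2$.

For fixed sets, the view and $Y$ are generated from $(c,s_S)$ alone, by a procedure that does not depend on $\sigma$. Lemma 3.3 gives
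$$\|\lambda_+-\lambda_-\|_1\le2\Delta\,\mathbb E2^f\le4\Delta.$$
Consequently, whatever $\sigma_\varphi$ is, the normalization of $\lambda_-$ is within the claimed distance of the true view.

To sample it, run the experiment defining $\lambda_-$ and keep a non-discarded result with probability $Y/2^{f_0}$. Each trial succeeds with probability at least $2^{-f_0-1}$, so $N2^{f_0+1}$ trials suffice. □

### 3.5 Conditioning and the lower bounds

It remains to show that $H_\varphi$ belongs to the class that entangling measurements learn efficiently.

**Lemma 3.6 (Low degree).** *A $k$-local Pauli CLH of degree $D$ is $e^{-O(kD)}$-conditioned.*

*Proof.* Fix $V$, and a single-qubit Pauli $A$ with $V_A\ne0$. Among the at most $D$ terms anticommuting with $A$, choose $i$ maximizing $|v_i|(2D)^{|\mathrm{supp}P_i|}$. Let $S=\mathrm{supp}P_i$.

The Gibbs state of the terms avoiding $S$ has the form $\rho'=2^{-|S|}I_S\otimes\rho''$. The omitted terms have total norm at most $kD$, so commutativity gives $\rho_H\succeq e^{-2kD}\rho'$. Expand $V_A=\sum_QQ\otimes V^{(Q)}$ over Pauli strings $Q$ on $S$. Then
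$$\mathrm{Tr}(\rho'V_A^2)=\sum_Q\mathrm{Tr}\big(\rho''(V^{(Q)})^2\big)\ge v_i^2/4.$$
Indeed, $V^{(P_i)}$ is $v_iI$ plus at most $D$ strings coming from terms of strictly larger support, each with coefficient at most $|v_i|/(2D)$ in absolute value.

Every coefficient of $V_A$ is at most $(2D)^k|v_i|$ in absolute value, and $\mathrm{sech}^2(H_A)\succeq e^{-2D}I$. The summand of $A$ in (1) is therefore at least $e^{-O(kD)}$ times the sum of the squared coefficients of $V_A$. Every term anticommutes with some $A$, so summing proves the claim. □

**Lemma 3.7 (Conditioning of the hard instances).** *$H_\varphi$ is $N^{-O(1)}$-conditioned, with an exponent independent of the choice of nodes.*

*Proof.* Write $v=(v_0,v')$, where $v_0$ is the coefficient of $Z_0$. Conditioning on $Z_0=c$ gives the Gibbs state of a Pauli CLH of degree $O(\log N)$. The terms other than $Z_0$ remain distinct, and their coefficients change only by signs. By Lemma 3.6, the operators $A$ away from the hub contribute at least $N^{-O(1)}\|v'\|_2^2$ to (1). This suffices if $|v_0|\le2\sqrt m\,\|v'\|_2$.

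Otherwise take $A=X_0$, for which $V_A^2\succeq(v_0^2/4)I$. On the event $j(s')=0$, we have $|H_A|=\ln2$. By Lemma 3.5, this summand is $\Omega(v_0^2/N)=\Omega(\|v\|_2^2/N)$. □

*Proof of Theorem 1.3.* Add idle qubits until $n=N^{c_0}$, where $c_0$ is a constant depending only on $\delta$. By Lemma 3.7, we can choose $c_0$ so that $H_\varphi$ is $n^{-\delta}$-conditioned.

Suppose that a single-qubit learner runs in time $T=\mathrm{poly}(n)$. Use Lemma 3.4(a) with a constant $C$ such that $TN^{-C}=o(1)$, and take $f_0=\lceil\log_2N\rceil$. The degree is $O_C(\log N)$, which is at most $D(n)$ for large $N$.

By Lemmas 3.1 and 3.5, we can simulate the learner on $H_\varphi$ in polynomial time with total error $o(1)$, without knowing $\sigma_\varphi$. We can also give it every coefficient except that of $Z_0$. This coefficient is $-\sigma_\varphi\ln2$, so an estimate within $1/2$ determines $\sigma_\varphi$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. The simulation only answers classical measurement requests, so a learner with quantum post-processing gives $\mathsf{NP}\subseteq\mathsf{BQP}$.

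For the second statement, use Lemma 3.4(b) and $f_0=\lceil N/\log_2N\rceil$. A view now takes time $2^{o(N)}$ and has error $2^{-\Omega(N)}$. A learner running in time $2^{n^{1/(2c_0)}}=2^{\sqrt N}$ would decide formulas with $N$ variables and $N$ clauses in randomized time $2^{o(N)}$. By the sparsification lemma [IPZ01], this contradicts the randomized exponential time hypothesis. □

*Proof of Corollary 1.4.* Increase $c_0$ and place the non-idle qubits at mutual distance greater than $2n^{1-\delta}$. Only Lemma 3.1 needs a replacement.

With the idle qubits maximally mixed, we have $\hat\rho_v=2^{-n}\prod_u(I+O_u)$. Here $O_u$ is $x_gF_g/p$ for a revealed cell, or $\pm Z$ for a non-idle bare qubit. For the learner's circuit $U$, the operators $UO_uU^\dagger$ have disjoint supports. Thus
$$\langle y|U\hat\rho_vU^\dagger|y\rangle=2^{-n}\prod_u\big(1+\langle y|UO_uU^\dagger|y\rangle\big),$$
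and the factors depend on disjoint sets of bits of $y$.

In $U^\dagger|y\rangle$, the non-idle qubits have disjoint light cones, so their reduced state is a product. By (2), each factor lies in $[0,2]$. It has mean $1$ over uniform $y$, because $O_u$ is traceless. Each set of bits can therefore be drawn by rejection sampling, and the remaining bits are uniform.

A quantum computer estimates the factors to any inverse-polynomial accuracy. For Clifford $U$, they are classically computable in polynomial time [AG04]. The reduction now proceeds as before. □

### 3.6 Measurement circuits and classical post-processing

**Lemma 3.8 (Constant-depth measurement).** *Commuting Pauli strings of weight at most $k$ can be measured jointly by a Clifford circuit of depth $O_k(1)$ with $O_k(n)$ ancillas. For fixed $k$, the circuit can be found in polynomial time.*

*Proof.* Start with the set $\mathcal Q$ of given strings. Whenever some $Q\in\mathcal Q$ has a restriction $Q'$ to a nonempty proper subset of its support that commutes with all of $\mathcal Q$, replace $Q$ by $Q'$ and $QQ'$. The set remains commuting and generates the given strings. The process stops because $\sum_Q(2|\mathrm{supp}Q|-1)$ decreases.

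Regard each final string as a set of (qubit, letter) pairs. Suppose that some pair belongs to more than $k!(3k)^k$ strings. By the sunflower lemma [ER60], $3k+1$ of them consist of a common nonempty core $Q'$ and pairwise disjoint petals.

The qubits of any $Q\in\mathcal Q$ meet at most $3k$ petals. Since $Q$ commutes with a string whose petal it misses, it commutes with $Q'$. Some petal is nonempty, so another split is possible, a contradiction.

Thus $\mathcal Q$ has degree $O_k(1)$, and splits into $O_k(1)$ classes of strings with disjoint supports. Measure the classes in turn, using one ancilla per string. □

*Proof of Proposition 1.2.* Assume $\gamma,\epsilon\le1$. The joint outcome $y\in\{\pm1\}^m$ of the terms has distribution $\pi_a(y)\propto\dim(y)e^{-a\cdot y}$, where $\dim(y)$ is the dimension of the joint eigenspace.

Let $A$ range over the single-qubit Paulis that anticommute with some term. Let $y^A$ be $y$ with the coordinates of those terms negated, and let $h_A(b,y)$ be the sum of $b_iy_i$ over those coordinates. Conjugation by $A$ shows that $\dim(y^A)=\dim(y)$. Conditioned on the pair $\{y,y^A\}$, the outcome $y$ therefore has probability $1/(1+e^{2h_A(a,y)})$.

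Define the convex function
$$\mathcal L(b)=\sum_A\mathbb E_{y\sim\pi_a}\ln\big(1+e^{2h_A(b,y)}\big).$$
The difference $\mathcal L(b)-\mathcal L(a)$ is a sum of at most $3n$ conditional relative entropies. By the chain rule,
$$0\le\mathcal L(b)-\mathcal L(a)\le3n\,\mathrm{KL}(\pi_a\|\pi_b).\tag{5}$$

The Hessian of $\mathcal L$ at $a$ is the quadratic form in (1). Within Euclidean distance $m^{-1/2}$ of $a$, each $h_A$ changes by at most $1$, so the Hessian is at least $\gamma/e^2$. Convexity gives
$$\|b-a\|_\infty\ge\epsilon\quad\Longrightarrow\quad\mathcal L(b)-\mathcal L(a)\ge\zeta:=\frac{\gamma\epsilon^2}{15m}.\tag{6}$$

For item 1, sample $y$ using Lemma 3.8. Alternatively, diagonalize the terms by a Clifford unitary as in [Liu20]; every Clifford unitary has an efficiently computable nearest-neighbor circuit of depth $O(n)$ [BM20]. On $[-1,1]^m$, the loss of one sample is bounded by $O(nm)$ and is $O(nm)$-Lipschitz. By Hoeffding's inequality and a net, polynomially many samples make the empirical loss uniformly within $\zeta/4$ of $\mathcal L$. Minimize this convex function over the cube within $\zeta/4$, and apply (6).

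For item 2, estimate each $\mathbb Ey_i=\mathrm{Tr}(\rho_HP_i)$ within $\zeta/(24nm)$, measuring $P_i$ qubit by qubit. Call the estimates $\hat y$. Minimize $b\cdot\hat y+\ln\mathrm{Tr}\,e^{-\sum_ib_iP_i}$ over the cube. The minimizer has $\mathrm{KL}(\pi_a\|\pi_b)\le\zeta/(12n)$, so (5) and (6) apply.

For item 3, each summand of $\mathcal L$ depends only on a marginal of at most $D$ coordinates of $y$. Its Fourier coefficients are expectations of at most $2^D$ signed Pauli strings, each measurable qubit by qubit. Estimate them within a small constant times $2^{-D}\zeta/(nm)$, invert the Fourier transform, and replace negative probabilities by zero. This gives a convex function uniformly within $\zeta/4$ of $\mathcal L$, which we minimize as in item 1. □

## 4 Discussion

**Caveats.** The hardness is worst-case, and the constant $k$ is large. The hard Hamiltonians are not geometrically local, which Corollary 1.4 uses. Our algorithms assume that the list of terms is given; this assumption only strengthens the lower bounds. Theorem 1.3 does not cover measurements that entangle corresponding qubits of different copies.

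**When two settings complete each other.** Liu suggests regarding the outcomes in the $X$ and $Z$ bases as two models with hidden variables, each supplying what the other lacks [Liu20, Section 4]. This is exact when every term uses only $X$'s or only $Z$'s. The corresponding joint eigenprojectors satisfy $\mathrm{Tr}(\Pi_X\Pi_Z)=2^{-n}\,\mathrm{Tr}\,\Pi_X\,\mathrm{Tr}\,\Pi_Z$, so the two parts of $y$ are independent. Two product measurements then reproduce the joint measurement, and item 1 of Proposition 1.2 needs no entangling gates at any degree. For general commuting Pauli terms, our results show that product settings complete each other statistically, but that no efficient algorithm can always combine them unless NP = RP.

**Bounded degree.** At constant degree and temperature, single-qubit learners run in polynomial time even for non-commuting Hamiltonians. However, the exponent in [BLMT23] grows with the inverse temperature, while the entangling algorithm of [CAN25] has a fixed exponent on lattices. Our theorem does not decide whether this difference is inherent.

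**Open Problem 4.1.** *Can single-qubit measurements learn non-commuting lattice Hamiltonians in polynomial time, with an exponent independent of temperature and locality?*
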